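# Limits of Erasure Coded Servers under Queue-Aware Routing in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

Erasure coded servers can work for several job types without extra storage. Choudhury, Wang and Joshi showed that they reduce response time under skewed traffic and probabilistic routing, and left queue-length-based routing open. We study this question for $n$ servers and a fixed number of job types, when the total spare capacity is $\omega(\log n)$ and $o(\sqrt n)$. Our benchmark is the mean delay, beyond one service time, of the best uncoded system for the given arrival rates.

Asymptotically, no code and no routing policy brings the delay below $2/3$ of this benchmark. If the policy does not build long backlogs of coded jobs, the bound rises to an explicit constant $\kappa=0.9735\ldots$, even for nonlinear codes. For such policies the constant is sharp: a linear code approaches it as the number of equally loaded job types grows. The MDS coded system gives no first-order saving under these policies.

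## 1 Introduction

Cloud systems often dedicate each server to one job type, because the data needed by a job is too large to move. Jobs of one type may then wait while servers of another type are idle. Erasure coding offers a remedy. A server storing $\mathbf A+\mathbf B$ can serve a request for $\mathbf A$ with the help of a server storing $\mathbf B$, and vice versa.

Choudhury, Wang and Joshi [1] analyzed this idea for maximum-distance-separable (MDS) codes and routing policies that ignore queue lengths. Their gains arise when the arrival rates are skewed relative to the server allocation. They do not extend to the case where all job types are equally close to capacity.

There is reason to hope that queue-length-based routing, proposed as future work in [1], would remove this restriction. Even when the allocation fits the arrival rates, random fluctuations leave some types more congested than others at any moment. Fully flexible servers exploit these fluctuations and, with $k$ equally loaded types, divide the delay by $k$. We ask how much of this saving coded servers can obtain when both the code and the policy are optimized.

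### 1.1 Main Contributions

We consider total spare capacity $\omega(\log n)$ and $o(\sqrt n)$, and compare with the best uncoded system for the same arrival rates. We call a policy *prompt* if the tasks of coded jobs finish quickly relative to the time scale on which congestion changes. A bounded mean sojourn time for these tasks is enough.

| Code | Policy | Asymptotic delay relative to the benchmark |
|---|---|---|
| Any | Any | At least $2/3$ |
| Any | Prompt | At least $\kappa=0.9735\ldots$ |
| MDS code of [1] | Prompt | At least $1$ |
| Subset sums, equal arrival rates | An explicit prompt policy | Arbitrarily close to $\kappa$ for large $k$ |

Thus coding can help even when the traffic is constant and perfectly balanced. Under prompt routing, however, the largest possible saving is about $2.64\%$.

The main difficulty is that a policy can correlate the queues of different types. We handle this by attaching to each type a price, driven by that type's arrival and service clocks. The prices track congestion, but they remain independent under every policy.

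### 1.2 Related Work

The service capacity region of coded systems was introduced by Aktaş et al. [2]. Later work relates it to fractional matchings [3] and designs codes that cover a desired region [4]. These papers concern stability. Our server weights are fractional vertex covers in the sense of [3], evaluated at random prices. Our construction uses the simplex code, whose two-server recovery sets are familiar from [2, 3] and from batch codes [5].

Tsitsiklis and Xu [6] showed that a small flexible resource serving the longest queue greatly reduces heavy-traffic delay. Our policy borrows this rule.

For one pool of identical servers, joining the shortest queue is optimal [7]. Its limit with constant spare capacity was found by Gupta and Walton [8]. Zhao, Banerjee and Mukherjee [9] obtained a Gamma limit when the spare capacity is a power of $n$ below $\sqrt n$. Our uncoded benchmark is essentially their result.

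Our proofs use steady-state drift identities, as in [10]. The prices play the role of the adjoint process in convex stochastic control [11]. We know of no earlier delay bound for the model of [1] that covers arbitrary codes and queue-aware policies.

## 2 Problem Formulation

There are $n$ servers and $k$ job types. Type $i$ jobs arrive as a Poisson process of rate $\lambda_i$ and require the object $o_i\in\mathcal A$. The arrival processes are independent.

**Uncoded System.** Each server stores one object. The designer chooses how many servers store each object.

**Coded System.** Server $v$ stores $f_v(o_1,\dots,o_k)\in\mathcal A$, where $|\mathcal A|\ge2$. Either $\mathcal A$ is finite and the $f_v$ are arbitrary, or $\mathcal A$ is a finite-dimensional vector space and the $f_v$ are linear. The *support* $D_v$ is the set of indices on which $f_v$ depends.

**Recovery Sets.** A recovery set for type $i$ is a minimal set of servers whose contents determine $o_i$. The servers that determine $o_i$ on their own are *systematic* and form *pool* $i$, of size $s_i$. The other $m=n-\sum_i s_i$ servers are *coded*.

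In the MDS system of [1], a recovery set is either one systematic server, or $j\ge1$ coded servers together with systematic servers of $k-j$ distinct other types.

**Example 1 (Subset sums).** For each nonempty $S\subseteq\{1,\dots,k\}$, let a server store $o_S=\sum_{j\in S}o_j$. For any $S$ not containing $i$, we have $o_i=o_{S\cup\{i\}}-o_S$, which uses at most two servers.

**Queueing Model.** As in [1], each server has a first-come-first-served queue, and task service times are independent unit-rate exponentials. An arriving job is immediately assigned a recovery set and places one task at each of its servers. It leaves when all its tasks finish.

A job with one task is *direct*. Any other job is *coded*, and its tasks at systematic servers are *helper tasks*.

A routing policy may use the contents of all queues, randomization, and a countable memory updated at arrivals and completions.

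**Performance Metrics.** Let $T$ be the steady-state response time of a job.

**Definition 1 (Delay).** The delay is $W=\mathbb E[T]-1$. If the system has no steady state, $W=\infty$.

**Organization of the paper.** Section 3 states the results and sketches the proofs. Section 4 concludes. Complete proofs are in Appendices A and B.

## 3 Response Time Characterization

### 3.1 Traffic Regime

Let $\lambda=\sum_i\lambda_i$, and let $\beta=n-\lambda$ be the total slack capacity. We fix $k$ and let $n\to\infty$ with

$$\lambda_i=\Theta(n),\qquad \beta=\omega(\log n),\qquad \beta=o(\sqrt n).\tag{1}$$

The arrival rates need not be equal, and the code and the policy may depend on $n$. In this regime congestion changes on the time scale $n/\beta^2$, which tends to infinity.

**Definition 2 (Prompt Policy).** A sequence of policies is *prompt* if the mean sojourn time of the tasks of coded jobs is $o(n/\beta^2)$.

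For example, a policy is prompt if these tasks join queues of bounded mean length. Direct jobs are not restricted.

### 3.2 Main Result

Define

$$\sigma=\sum_{i=1}^k\sqrt{\lambda_i},\qquad W_0=\frac{2\sigma^2}{\lambda\beta}.$$

**Lemma 1 (Uncoded Delay).** *Under (1), the minimum delay over all uncoded systems and routing policies is $(1+o(1))W_0$.*

For equal arrival rates, $W_0=2k/\beta$. Fully flexible servers would form a single pool, with delay $(2+o(1))/\beta$.

For $\theta>0$, define

$$u(\theta)=\frac{\theta}{e^\theta-1-\theta},\qquad A(\theta)=2-\theta u(\theta),$$

and let

$$\kappa=\inf_{\theta>0}\frac{A(\theta)\,(1+2u(\theta))}{2}=0.9735\ldots\tag{2}$$

**Theorem 1 (Delay Lower Bounds).** *Fix $k\ge2$ and assume (1). Then:*

- *(a) For any code and any policy, $W\ge(2/3-o(1))W_0$.*
- *(b) For any code and any prompt policy, $W\ge(\kappa-o(1))W_0$.*
- *(c) For the MDS system, with any allocation of servers and any prompt policy, $W\ge(1-o(1))W_0$.*

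**Theorem 2 (Tightness).** *For every $\varepsilon>0$ and every sufficiently large fixed $k$, the following holds under (1) with equal arrival rates. There are a linear code and a prompt policy, using at most two tasks per job, such that $W\le(\kappa+\varepsilon)W_0$ for all large $n$.*

### 3.3 Proof Sketch of Theorems 1 and 2

**Construction.** The scaled backlog of an uncoded pool has density $xe^{-x}$. We add a bank of subset-sum servers that takes jobs from the most congested pool. With many types, this truncates the density at a level $\theta$, and the mean falls from $2$ to $A(\theta)$.

The truncation diverts jobs at rate $u(\theta)$ per unit of pool slack, and each diverted job occupies two servers. The required slack therefore grows by the factor $1+2u(\theta)$. This gives (2).

**Lower bound.** We run a shadow copy of each truncated pool on the clocks of the real pool and use it to price the real backlog. A drift identity bounds the delay in terms of the value of the work that the servers perform.

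At the best $\theta$, the maximum price is twice the mean price. We show that, at independent prices with this law, no coded server is worth more on average than a systematic server. Promptness ensures that prices change little while a coded job is in the system. Parts (a) and (c) use the same identity with $\theta\to0$ and $\theta\to\infty$.

## 4 Conclusion

In regime (1), coded servers recover little of the pooling gain of flexible servers. With prompt routing, the best asymptotic saving over all codes and all $k$ is $1-\kappa$, and MDS codes obtain none of it. The gains in [1], which come from a mismatch between the allocation and the arrival rates, are unaffected.

Two questions remain open. Without promptness, we have only placed the best constant between $2/3$ and $\kappa$. We also do not know the best constant for a given small $k$.

## Appendix A: Proof of Theorem 1

### A.1 Preliminaries

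We need one structural fact about codes.

**Lemma 2.** *Let $R$ be a recovery set for type $i$, and suppose that $v$ is its only server with $i\in D_v$. Then every $j\in D_v\setminus\{i\}$ lies in the support of another server of $R$.*

*Proof.* Suppose no other server of $R$ depends on $o_j$. Fix all objects except $o_i$ and $o_j$. The other servers are then constant, so $o_i=\psi(f_v(o_i,o_j))$ for some map $\psi$.

For each $o_j$, the map $o_i\mapsto f_v(o_i,o_j)$ is injective. It is a self-map of a finite set or an affine self-map of a finite-dimensional space, so it is bijective and equals $\psi^{-1}$. Hence it does not depend on $o_j$. This holds for every choice of the fixed objects, so $j\notin D_v$. ∎

In particular, a server in pool $i$ has support $\{i\}$. By minimality, a coded job uses at least one coded server, no server of its own pool, and at most one server of any other pool.

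Give each server a unit-rate Poisson clock whose ticks complete the task in service, if there is one. We work in steady state and write $\mathcal G$ for the generator. Transition rates are bounded for each $n$, so $\mathbb E[\mathcal GF]=0$ for every integrable $F$.

For type $i$, define the following functions of the state:

- $s_i+X_i$ is the number of direct jobs in the system.
- $I_i$ is the number of idle servers in the pool.
- $Y_i$ is the number of its servers holding at least two tasks.
- $H_i$ is the number of its servers working on a helper task.
- $d_i$ is the current arrival rate of coded jobs of this type.

Let $r=\sum_i\mathbb E d_i$. The mean number of busy servers equals the total task rate. Direct jobs contribute $\lambda-r$ to this rate, and coded jobs contribute at least $2r$. Also $s_i\ge\lambda_i-\mathbb Ed_i$ and $\sum_i(s_i-\lambda_i)=\beta-m$. It follows that

$$r\le\min\{\beta,m\},\qquad m\le2\beta,\qquad |s_i-\lambda_i|+\mathbb EI_i=O(\beta),\tag{3}$$

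and that tasks of coded jobs arrive at a mean total rate of at most $2\beta$. Little's law gives

$$\lambda W\ge\sum_i\mathbb EX_i-\beta.\tag{4}$$

A task spends at most two time units, on average, in the first two positions of its queue. So these positions hold $O(\beta)$ helper tasks on average. Counting the direct jobs in these positions gives

$$X_i\ge Y_i-E_i,\qquad\text{where } E_i\ge0 \text{ and } \mathbb EE_i=O(\beta).\tag{5}$$

Since $W_0=\Theta(1/\beta)$, it suffices to consider sequences with $W=O(1/\beta)$. Then (4) and (5) imply

$$\mathbb E|X_i|+\mathbb EY_i=O(n/\beta).\tag{6}$$

### A.2 Shadow Prices

Fix $\theta>0$, and write $A=A(\theta)$ and $u=u(\theta)$. Let $\xi$ have density

$$\pi_\theta(x)=\frac{xe^{-x}}{Z(\theta)}\quad(0\le x\le\theta),\qquad Z(\theta)=1-(1+\theta)e^{-\theta}.$$

Then $\mathbb E\xi=A$ and $\pi_\theta(\theta)=u$. Define

$$\varphi(x)=\frac{e^x-1-x}{x},\qquad c(x)=x-\frac{\varphi(x)}{\varphi'(\theta)},\qquad \bar c=\mathbb Ec(\xi).$$

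The power series of $\varphi$ has nonnegative coefficients. Thus $c$ is increasing and concave on $[0,\theta]$, and $-c''$ is increasing. Also $c(0)=c'(\theta)=0$. We extend $c$ as a constant beyond $\theta$.

Let $\mathcal Lf=f''+(1/x-1)f'$. Direct calculation gives $c'+(1/x-1)c=2-1/\varphi'(\theta)-x$. Differentiating,

$$\mathcal Lc=\frac{c}{x^2}-1\qquad\text{on }(0,\theta).\tag{7}$$

Integration by parts gives $\mathbb E[\xi\,\mathcal Lc(\xi)]=-\mathbb Ec'(\xi)$ and $\mathbb E[c'(\xi)+(1/\xi-1)c(\xi)]=u\,c(\theta)$. Together with (7), these yield

$$A=\mathbb E\left[c'(\xi)+\frac{c(\xi)}{\xi}\right]=\bar c+u\,c(\theta).\tag{8}$$

Let $\eta=\Theta(\beta/\sqrt n)$ be a parameter chosen later, and put

$$h_i=\eta\sqrt{\lambda_i},\qquad \delta_i=\eta/\sqrt{\lambda_i},\qquad \Lambda_i=\max\{s_i,\lambda_i\}.$$

The *shadow* $\xi_i$ is a walk on $\{j\delta_i:1\le j\le\lceil\theta/\delta_i\rceil\}$. It steps up at every type $i$ arrival, however that job is routed. It steps down at every tick of a clock in pool $i$, whether or not that server is busy.

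Additional independent steps bring its total rates at $j\delta_i$ to $\Lambda_i(1+1/j)$ upward and $\Lambda_i(1+\delta_i)$ downward. Steps that would leave the range are suppressed.

The stationary probabilities of this walk are proportional to $j(1+\delta_i)^{-j}$, so $\xi_i$ converges in law to $\xi$. Different shadows use disjoint clocks and are therefore independent. A joint steady state with the real system exists: start both in their stationary laws and take a limit of the time-averaged joint laws, which are tight.

The *price* of type $i$ is $p_i=c(\xi_i)$.

### A.3 A Bound for Each Pool

**Lemma 3.** *For any code and any policy with $W=O(1/\beta)$,*

$$\eta^2\,\mathbb EX_i\ge2Ah_i-(s_i-\lambda_i)\bar c-\mathbb E[p_i(d_i-H_i)]-o(\beta).$$

*Proof.* We drop the index $i$ from $X,Y,I,H,d,s,h,\delta$. Note that $h=\Theta(\beta)$ and $h\delta=\lambda_i\delta^2=\eta^2$. Set $y=\delta Y$ and $z=(I+1)/h$. Both have bounded means by (3) and (6).

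**Step 1: Smoothing.** Fix $\varepsilon>0$. Let $\chi$ be smooth and convex, constant near $0$, and equal to the identity on $[\varepsilon,\infty)$. Put $\tilde c=\chi\circ c$, so that $|\tilde c-c|\le\varepsilon$. By (7),

$$q:=1+\mathcal L\tilde c=1-\chi'(c)+\chi'(c)\frac{c}{x^2}+\chi''(c)(c')^2$$

is bounded and nonnegative on $(0,\theta)$. It equals $c/x^2$ where $c>\varepsilon$.

Define $q_n$ by $\mathcal G\tilde c(\xi_i)=\eta^2(q_n(\xi_i)-1)$. Taylor expansion gives $q_n=q+o(1)$ uniformly, except at the top two grid points. At those two points $\tilde c'=o(1)$, and the normalized second difference averages bounded values of $\tilde c''$ that are at least $-1-o(1)$. Hence $q_n$ is uniformly bounded and $q_n\ge-o(1)$ everywhere.

Below, $\tilde c$, $\tilde c'$ and $q_n$ are evaluated at $\xi_i$.

**Step 2: The drift of $\tilde cX$.** Direct jobs arrive at rate $\lambda_i-d$ and finish at rate $s-I-H$. At each such event, $X$ and the shadow move in the same direction, and the increments of $X$ and $\tilde c$ have product $\delta\tilde c'+O(\delta^2)$. Therefore

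$$0=\eta^2\,\mathbb E[X(q_n-1)]+\mathbb E[\tilde c\,(\lambda_i-s-d+I+H)]+2h\,\mathbb E\tilde c'+o(\beta).$$

Using (5) and (6), we obtain

$$\eta^2\,\mathbb EX\ge h\,\mathbb E[2\tilde c'+q_n^+y+\tilde cz]-(s-\lambda_i)\mathbb E\tilde c-\mathbb E[\tilde c(d-H)]-o(\beta).\tag{9}$$

**Step 3: A small backlog forces idleness.** Fix $\zeta>0$ and define

$$\phi=\frac{\tilde c}{y+\zeta},\qquad \Gamma(z)=\int_0^z te^{-\zeta^2t}\,dt.$$

The function $\Gamma$ is increasing and bounded, with bounded derivatives. It satisfies $\Gamma'(z)\le z$ and $\Gamma''(z)\ge1-2\zeta^2z$.

Consider the drift of $\phi\,\Gamma(z)$. Three of its contributions have mean $O(1)$:

- Changes of $\tilde c$ contribute $O(\eta^2)$, by Step 1.
- The count $Y$ falls at rate at most $Y$, so its mean jump rate is at most $2\mathbb EY$. Its changes contribute $O(\delta\,\mathbb EY)$.
- Products of simultaneous changes in $\phi$ and $\Gamma$ contribute $O(n\delta/h)$.

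Hence $\mathbb E[\phi\,\mathcal G\Gamma(z)]=O(1)$.

The count $I$ rises at rate $s-I-Y$. It falls at rate at most $\lambda_i+a$, where $a$ is the current arrival rate of helper tasks to the pool and $\mathbb Ea\le2\beta$. Since $\Gamma$ is increasing,

$$\mathcal G\Gamma(z)\ge\frac{\Gamma''(z)-y\Gamma'(z)}{\eta^2}-O\!\left(\frac{|s-\lambda_i|+I+a}{h}+\frac{Y}{h^2}+\frac{n}{h^3}\right).$$

The last term has mean $O(1+n/\beta^3)=o(\eta^{-2})$. Thus $\mathbb E[\phi(\Gamma''-y\Gamma')]\le o(1)$. The bounds on $\Gamma'$ and $\Gamma''$ now give

$$\mathbb E\frac{\tilde c}{y+\zeta}\le(1+2\zeta)\,\mathbb E[\tilde cz]+o(1).$$

By the AM–GM inequality,

$$\begin{aligned}
\mathbb E[q_n^+y+\tilde cz]&\ge\mathbb E\left[q_n^+(y+\zeta)+\frac{\tilde c}{y+\zeta}\right]-O(\zeta)-o(1)\\
&\ge2\,\mathbb E\sqrt{\tilde c\,q_n^+}-O(\zeta)-o(1).
\end{aligned}$$

Insert this into (9), and let $n\to\infty$ and then $\zeta\to0$. The coefficient of $h$ has lower limit at least

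$$2\,\mathbb E\big[c'(\xi)+c(\xi)/\xi;\ c(\xi)>\varepsilon\big].$$

By (8), this tends to $2A$ as $\varepsilon\to0$. Replacing $\tilde c$ by $c$ in the other terms of (9) costs $O(\varepsilon\beta)$, which completes the proof. ∎

### A.4 Summing over the Pools

Suppose that, for a constant $B>0$,

$$(\beta-m)\bar c+\sum_i\mathbb E[p_i(d_i-H_i)]\le B\beta+o(\beta).\tag{10}$$

Summing Lemma 3 gives $\eta^2\sum_i\mathbb EX_i\ge2A\eta\sigma-B\beta-o(\beta)$. Choose $\eta=B\beta/(A\sigma)$. By (4) and $\beta=o(n/\beta)$,

$$W\ge\left(\frac{A^2}{2B}-o(1)\right)W_0.\tag{11}$$

**Proof of part (a).** By (3), the left side of (10) is at most $(\beta-r)\bar c+r\,c(\theta)\le\beta c(\theta)$. So (11) holds with $B=c(\theta)$. As $\theta\to0$, we have $A\sim2\theta/3$ and $c(\theta)\sim\theta^2/3$. Hence $A^2/(2B)\to2/3$. ∎

For the other parts we assign weights to servers. Call continuous functions $w_v:[0,c(\theta)]^k\to[0,\infty)$ *admissible* if:

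- they come from a finite list that does not depend on $n$;
- $w_v(p)=p_j$ for every server $v$ in pool $j$;
- $\sum_{v\in R}w_v(p)\ge p_i$ for every recovery set $R$ of type $i$.

**Lemma 4.** *Suppose admissible weights satisfy $\mathbb Ew_v\le\bar c$ for every coded server when the prices are independent copies of $c(\xi)$. Then every prompt policy satisfies (10) with $B=\bar c$.*

*Proof.* Consider only the tasks of coded jobs. Let $Q_v$ be their number at server $v$, let $a_v$ be their current arrival rate there, and let $b_v$ indicate that one is in service. Admissibility gives

$$\sum_i p_id_i\le\sum_v w_v(p)\,a_v.$$

We have $\sum_v\mathbb Ea_v=\sum_v\mathbb Eb_v\le2\beta$. Promptness and Little's law give $\sum_v\mathbb EQ_v=o(n/\beta)$.

With $\tilde c$ as in Step 1, we can approximate $w_v(p)$ uniformly, to any fixed accuracy, by a polynomial $\tilde w_v$ in $\tilde c(\xi_1),\dots,\tilde c(\xi_k)$. Its jumps are $O(\beta/n)$. Step 1 and Taylor expansion give $|\mathcal G\tilde w_v|=O(\eta^2)$. The drift identity for $\sum_v\tilde w_vQ_v$ therefore gives

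$$\left|\sum_v\mathbb E[\tilde w_v(a_v-b_v)]\right|\le O(\eta^2)\sum_v\mathbb EQ_v+O(\beta^2/n)=o(\beta).$$

The accuracy was arbitrary, so the same $o(\beta)$ bound holds for $w_v$. Consequently,

$$\sum_i\mathbb E[p_id_i]\le\sum_v\mathbb E[w_vb_v]+o(\beta)\le\sum_i\mathbb E[p_iH_i]+m\bar c+o(\beta).$$

The last step uses $b_v\le1$ at coded servers and the independence of the shadows. This is (10). ∎

### A.5 Arbitrary Codes

By (8), $c(\theta)-2\bar c=(1+2u)c(\theta)-2A$. This explicit function equals $-0.0030$ at $\theta=4.24$ and $0.0017$ at $\theta=4.25$, to four decimal places. Fix a zero $\theta$ between these values. Then $A=\bar c(1+2u)$, so

$$\frac{A^2}{2\bar c}=\frac{A(1+2u)}2\ge\kappa.\tag{12}$$

By (11) and Lemma 4, part (b) follows from the next lemma.

**Lemma 5.** *For this $\theta$, every code has admissible weights with $\mathbb Ew_v\le\bar c$ when the prices are independent copies of $c(\xi)$.*

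*Proof.* Measure prices and weights in units of $\bar c$. A price is then distributed as $P=c(\xi)/\bar c$, which lies in $[0,2]$ and has mean $1$. Let

$$g(t)=\min\{t,(3+t)/5\}.$$

This function is increasing, and $t/2\le g(t)\le t$ on $[0,2]$. Let $p_{(1)}\ge p_{(2)}$ be the two highest prices in $D_v$, with missing entries set to zero. Define

$$w_v=\max\{g(p_{(1)}),\ p_{(1)}-g(p_{(2)})\}.$$

**Admissibility.** A server with support $\{j\}$ has weight $p_j$. Any server whose support contains $j$ has weight at least $g(p_j)\ge p_j/2$.

Let $R$ be a recovery set for type $i$. If two of its servers depend on $o_i$, their weights sum to at least $p_i$. Otherwise exactly one server $v$ does, and we may assume $D_v\ne\{i\}$.

Let $j$ have the highest price in $D_v\setminus\{i\}$. By Lemma 2, another server of $R$ has weight at least $g(p_j)$. If $p_j\le p_i$, then $w_v\ge p_i-g(p_j)$. If $p_j>p_i$, both servers have weight at least $p_i/2$. In either case the total is at least $p_i$.

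**Mean weight.** Only $|D_v|\ge2$ needs an argument. Given $p_{(2)}=t$, the highest price has the law of $P$ conditioned on $P>t$. It therefore suffices to show that

$$J(t):=\mathbb E\big[\max\{g(P),P-g(t)\}-1;\ P>t\big]\le0\qquad(0\le t<2).$$

For $4.24\le\theta\le4.25$, we have

$$0.92<Z(\theta)<0.93,\qquad 3.03<c(\theta)<3.05,\qquad 0.078<1/\varphi'(\theta)<0.080.$$

Write $\hat c=2c/c(\theta)$, so that $P=\hat c(\xi)$. Substitution gives

$$\hat c(x)\le\tfrac23x,\qquad \hat c(5/4)\ge\tfrac34,\qquad \hat c(2.9)\le\tfrac{27}{16}.\tag{13}$$

*Case 1: $t\ge3/4$.* Write $t=\hat c(x_0)$. Then $x_0\ge1$ by (13).

The density $\pi_\theta$ decreases on $[1,\theta]$. Also $(c(\theta)-c(x))/(\theta-x)^2$ increases with $x$, because $c'(\theta)=0$ and $-c''$ is increasing. So, for $x_0\le x\le\theta$,

$$\mathbb P(\xi>x\mid\xi>x_0)\le\frac{\theta-x}{\theta-x_0}\le\sqrt{\frac{2-\hat c(x)}{2-t}}.$$

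Thus, given $P>t$, the variable $S=(2-P)/(2-t)$ stochastically dominates the square of a uniform variable on $[0,1]$. The integrand of $J(t)$ equals

$$\frac{2-t}{5}\big((1-4S)^+-S\big),$$

which decreases in $S$. Since $\int_0^1\big((1-4x^2)^+-x^2\big)\,dx=0$, we get $J(t)\le0$.

*Case 2: $t<3/4$.* Here $g(t)=t$. Using $\mathbb EP=1$,

$$J(t)=\mathbb E[1-P;\ P\le t]-\mathbb E\min\left\{t,\tfrac45\left(P-\tfrac34\right)^+\right\}.\tag{14}$$

Concavity and (13) give $\hat c(x)\ge0.6x$ on $[0,5/4]$. With $z=t/0.6$, the first term of (14) is at most

$$\frac1{0.92}\int_0^z(1-0.6x)xe^{-x}\,dx\le\frac{0.17z}{0.92}\le0.31t.$$

To check the first inequality, note that the integral minus $0.17z$ equals

$$(0.2+0.2z+0.6z^2)e^{-z}-0.2-0.17z.$$

The integrand is unimodal on $[0,5/4]$. So this difference is largest either at $0$ or at the second point where the integrand equals $0.17$. That point lies in $(0.89,0.90)$, where the difference is below $-0.0008$.

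The second expectation in (14) is concave in $t$ and vanishes at $0$. Comparing with its value at $3/4$, it is at least

$$\frac{16t}{15}\left(\frac14+\mathbb E\left(\tfrac34-P\right)^+-\mathbb E\left(P-\tfrac{27}{16}\right)^+\right).$$

By (13),

$$\mathbb E\left(\tfrac34-P\right)^+\ge\frac23\int_0^{9/8}\left(\tfrac98-x\right)xe^{-x}\,dx>0.093,$$

$$\mathbb E\left(P-\tfrac{27}{16}\right)^+\le\frac5{16}\left(1-\frac{Z(2.9)}{0.93}\right)<0.05.$$

The second expectation is therefore at least $0.312t$, and $J(t)\le0$. ∎

### A.6 MDS Codes

Let $\theta\to\infty$. Under the quantile coupling, $c(\xi)$ converges to a variable with density $xe^{-x}$ on $[0,\infty)$ and is dominated by it. The convergence therefore holds in $L^1$, so $\bar c\to2$ and $A^2/(2\bar c)\to1$.

By (11) and Lemma 4, it suffices to find a Lipschitz weight $w$ for the coded servers that is admissible and has $\mathbb Ew<2$ under independent prices of density $xe^{-x}$. For MDS recovery sets, admissibility follows from

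$$w+\sum_{j\ne i}\min\{p_j,w\}\ge p_i\qquad\text{for all }i.$$

We use the identity $\mathbb E(p_i-z)^+=(2+z)e^{-z}$ for $z\ge0$.

For $k=2$, take $w=\max\{p_{(1)}/2,\ p_{(1)}-p_{(2)}\}$. Then

$$\mathbb Ew=\tfrac12\mathbb Ep_{(1)}+\mathbb E(p_1-2p_2)^+=\tfrac{11}8+\tfrac{10}{27}<2.$$

For $k\ge3$, take

$$w=1+\sum_i\Big(p_i-1-\sum_{j\ne i}\min\{p_j,1\}\Big)^+.$$

Since $\mathbb Ee^{-\min\{p_j,1\}}=\tfrac14+\tfrac54e^{-2}<0.42$,

$$\mathbb Ew\le1+k(k+2)e^{-1}(0.42)^{k-1}.$$

This is below $1.98$ at $k=3$ and decreases for larger $k$. Part (c) follows. ∎

An uncoded system satisfies (10) with $B=\bar c$ trivially. Letting $\theta\to\infty$ in (11) thus also proves the lower bound in Lemma 1.

## Appendix B: Proof of Theorem 2 and Lemma 1

### B.1 The Routing Policy

Let each of $k\ge1$ types have arrival rate $N$. Fix $u\ge0$ and $\tau>0$, and let $h$ be $\omega(\log N)$ and $o(\sqrt N)$. Put $\delta=h/N$ and $\eta^2=h\delta$.

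Each type receives $s=\lceil N+h\rceil$ main systematic servers and one spare systematic server. In this appendix, $s+X_i$, $I_i$ and $Y_i$ refer to the main servers only. Set $x_i=\delta X_i$ and

$$\Phi(x)=uk\tau\log\sum_ie^{x_i/\tau}.$$

An arriving type $i$ job is routed as follows.

1. With probability $\delta\,\partial_i\Phi(x)$, it is diverted to a separate bank of servers, described in Section B.3.
2. Otherwise it joins a shortest main queue of its type, unless all these queues hold two tasks.
3. In that last case, which we call *full*, it joins the spare server.

The total diversion rate is $ukh$ in every state. No main queue holds more than two tasks, so $Y_i=X_i+I_i$.

### B.2 The Limiting Backlog

**Lemma 6.** *As $N\to\infty$, the spare queues have bounded means. The vector $x$ converges in law, with convergence of means, to the distribution with density proportional to*

$$e^{-\Phi(x)}\prod_ix_ie^{-x_i}\qquad\text{on }[0,\infty)^k.\tag{15}$$

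*Proof.* Consider one type and drop its index. Constants $C$ may change from line to line but do not depend on $N$.

Let $\ell=N-h\,\partial_i\Phi$ be the rate of undiverted arrivals, and let $b=s-\ell$, so that $h\le b\le Ch$. Outside the full state, $(X,I)$ moves to:

- $(X+1,(I-1)^+)$ at rate $\ell$;
- $(X-1,I+1)$ at rate $s-I-Y$;
- $(X-1,I)$ at rate $Y$.

For $U=\delta^2(X^2+I^2+I)$, these rates give

$$\mathcal GU=\delta^2\big[\ell+3s-2(b+1)X-4I^2+(2b-5)I\big].\tag{16}$$

In the full state the drift is smaller.

**Tail bounds.** Put $\rho=\sqrt{1+U}$. Since $X\ge-I$ and $h^2=o(N)$, equation (16) gives $\mathcal GU\le\eta^2(C-2\rho)$. By concavity of the square root, $\mathcal G\rho\le\eta^2(C/\rho-1)$.

The jumps of $\rho$ have size $O(\delta)$ and total rate $O(N)$. So for every sufficiently small fixed $\alpha>0$, the function $F=e^{\alpha\rho}$ satisfies

$$\mathcal GF\le\eta^2(C-\alpha F/2).\tag{17}$$

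Choose $\alpha$ so that this also holds for $2\alpha$. Then $\mathbb EF^2=O(1)$, so $x$ is uniformly integrable. In the full state $F\ge e^{\alpha h}$, so that state has probability $N^{-\omega(1)}$.

**The spare queue.** Let $Q$ be its length. Since $e^{\alpha h}$ exceeds every power of $N$, (17) gives

$$\mathcal G(Q+F)\le C\eta^2-\mathbf 1\{Q>0\}.$$

For large $N$, it follows that

$$\mathcal G(Q+F)^2\le-Q+CF^2+N\mathbf 1\{\text{full}\}.$$

The main servers form an autonomous finite chain. Averaging this inequality over time shows that the spare queue is stable and $\mathbb EQ=O(1)$.

**Idle servers.** Rate conservation gives $\mathbb EI=O(h)$. Level crossing gives

$$(N-ukh)\,\mathbb P(I=j+1)\le(s-j)\,\mathbb P(I=j).$$

Multiply by $(j+1)^2$ and sum over $j$ to get $\mathbb EI^3\le Ch\,\mathbb EI^2+s(2\mathbb EI+1)$. Hence $\mathbb EI^3=O(Nh)$. By Cauchy–Schwarz, $\mathbb EI^2=O(h\sqrt N)=o(N)$.

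In particular $\delta I\to0$ in mean. Every subsequential limit of $x$ is therefore nonnegative, and $U_i-x_i^2\to0$ in probability.

**The limit equation.** Put $\Psi(x)=\sum_ix_i+\Phi(x)$. On any bounded range of $(U_1,\dots,U_k)$, equation (16) gives

$$\eta^{-2}\mathcal GU_i=4-2x_i\,\partial_i\Psi(x)+o(1),$$

where the error tends to zero in $L^1$. In the same sense, the squared jumps of $U_i$, weighted by their rates, sum to $\eta^2(8x_i^2+o(1))$. Each transition changes at most one $U_i$.

Apply the drift identity to a smooth, compactly supported function $V(U_1,\dots,U_k)$. The third-order remainder is $O(N\delta^3)=o(\eta^2)$. So every subsequential limit satisfies

$$\mathbb E\sum_i\Big[4x_i^2\,\partial_{ii}V+\big(4-2x_i\,\partial_i\Psi(x)\big)\partial_iV\Big]=0,\tag{18}$$

with the derivatives of $V$ evaluated at $(x_1^2,\dots,x_k^2)$.

Give each $x_i$ an independent uniform angle to obtain $z_i\in\mathbb R^2$ with $|z_i|=x_i$. Let $\mathbf b$ be the bounded vector field on $\mathbb R^{2k}$ whose $i$th block is $-\partial_i\Psi(x)\,z_i/|z_i|$, taken to be zero when $z_i=0$. Then (18) says that

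$$\mathbb E[\Delta\psi(z)+\mathbf b(z)\cdot\nabla\psi(z)]=0\tag{19}$$

for $\psi(z)=V(|z_1|^2,\dots,|z_k|^2)$.

Equation (19) extends to all $\psi\in C_c^\infty(\mathbb R^{2k})$ by averaging over the angles. The operator commutes with these rotations. The average of $\psi$ has the required form because a smooth function that is even in each variable is a smooth function of their squares [13].

For a bounded Borel field $\mathbf b$, at most one probability measure satisfies (19) for all $\psi\in C_c^\infty$ [12, Section 4.1]. Integration by parts shows that the density proportional to $e^{-\Psi(|z_1|,\dots,|z_k|)}$ is such a measure. Passing to polar coordinates gives (15). ∎

### B.3 Completing the Proofs

**Proof of Lemma 1.** The lower bound was proved in Section A.6. For the upper bound, apply Lemma 6 separately to each type, with $u=0$, $N=\lambda_i$ and $h=h_i:=(\beta-2k)\sqrt{\lambda_i}/\sigma$. This uses at most $n$ servers.

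The limiting density is $xe^{-x}$, which has mean $2$. By Little's law,

$$\lambda W=(1+o(1))\sum_i\frac{2\lambda_i}{h_i}+O(\beta)=(1+o(1))\frac{2\sigma^2}{\beta}.\qquad∎$$

**Proof of Theorem 2.** Fix $\theta>0$ and $\zeta>0$, and set $u=u(\theta)$. For every nonempty $S\subseteq\{1,\dots,k\}$, the bank contains $\lceil(1+\zeta)ukh\,2^{1-k}\rceil$ servers storing $o_S$. The whole system uses at most $n$ servers if

$$kh\,\big(1+2(1+\zeta)u\big)=\beta-2k-2^k.$$

We choose $h$ in this way and leave any remaining servers unused.

A diverted type $i$ job picks $S\subseteq\{1,\dots,k\}\setminus\{i\}$ uniformly. It uses a uniformly random bank copy of $o_{S\cup\{i\}}$ and, if $S$ is nonempty, a uniformly random bank copy of $o_S$.

Each nonempty subset is used with probability $2^{1-k}$, whatever the job's type. The total diversion rate is constant, so each bank server is an $M/M/1$ queue with load at most $1/(1+\zeta)$. The policy is therefore prompt, and the bank holds $O(\beta)$ jobs on average.

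Let $M_{k,\tau}$ be the mean of $x_1$ under (15). Lemma 6 and Little's law give $\lambda W=(M_{k,\tau}+o(1))\,kN/h$. Since $\lambda W_0=2k^2N/\beta$,

$$\lim_{n\to\infty}\frac{W}{W_0}=\frac{M_{k,\tau}\,\big(1+2(1+\zeta)u\big)}2.\tag{20}$$

As $\tau\to0$, the function $\Phi$ converges uniformly to $uk\max_ix_i$. Moreover,

$$e^{-uk\max_ix_i}=\int_0^\infty uk\,e^{-ukL}\,\mathbf 1\{\max_ix_i\le L\}\,dL.$$

The limit of (15) is therefore a mixture. A level $L$ has density proportional to $(e^{-uL}Z(L))^k$, and given $L$ the coordinates are independent with density $\pi_L$. Hence $M_{k,\tau}\to\mathbb EA(L)$.

The derivative $(\log Z)'(L)=1/\varphi(L)$ is strictly decreasing and equals $u$ at $L=\theta$. So $e^{-uL}Z(L)$ has its unique maximum at $\theta$, and $L\to\theta$ in probability as $k\to\infty$. Since $A$ is bounded and continuous, $\mathbb EA(L)\to A(\theta)$.

Choose $\theta$ to nearly attain the infimum in (2), and choose $\zeta$ small. For every sufficiently large $k$, a small enough $\tau$ then makes the limit in (20) less than $\kappa+\varepsilon$. ∎
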